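# Feedback in Mean–Variance Bayesian Optimal Experimental Design: The Exact Price of Risk Aversion for Linear-Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether choosing measurements sequentially can reduce the variance of the realized information gain in linear-Gaussian models, where it cannot raise the expected gain. We show that measuring orthogonally to one data-dependent vector drives the variance to zero, at a cost of at most the information in one prior eigendirection. For an isotropic prior in dimension $p$ and signal-to-noise ratio $s$ per coordinate, we then determine the gap between the largest expected gain and the best mean–variance objective attainable in $r$ rounds. The gap is of order $p$ for one round, and it is asymptotic to $\frac{s}{1+s}\sqrt{p\log(p/r)/(2(r-1))}$ for $2\le r=o(p)$. Its smallest possible limit is

$$\Delta(s)=\frac12\left[\log\frac{2(s^2+3s+3)}{3(s+2)}-\frac{s}{s+2}\right],$$

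which is attained if and only if $r/p\to\infty$. Neither asymptotic formula depends on the variance penalty.

*Keywords:* sequential experimental design, information gain, utility variance, adaptivity, martingale control

*MSC codes:* 62K05, 62L05, 62F15, 60G44, 93E20

## 1 Introduction

Many experiments are run in stages, so that early observations can guide later measurements. Bayesian optimal experimental design (OED) usually scores such a procedure by its expected information gain (EIG), the mean Kullback–Leibler (KL) divergence from prior to posterior [1, 2]. In linear-Gaussian models this score gives no reason to use feedback. The posterior covariance does not depend on the observed values, and a design fixed in advance is as good as any adaptive policy [2, 3].

The realized gain does depend on the observed values, through the posterior mean. Shen and Huan [4] proposed penalizing its variance and validated their estimators on a scalar linear-Gaussian benchmark. For $p$ independent copies of that benchmark, the variance grows linearly in $p$, and a fixed design can reduce it only by giving up information.

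Other risk-aware criteria have followed. Jakeman et al. [5] apply risk measures to goal-oriented posterior uncertainty. Meyer, Dahlke, and Huan [6] use the conditional value-at-risk (CVaR) of the information gain, and compute the worst-case gain of a fixed linear-Gaussian design. All three works choose the design before seeing data. In sequential design, Iqbal et al. [7] obtain a risk-seeking objective from an inference formulation of policy optimization.

To our knowledge, it has not been asked how much of this risk feedback can remove, at what cost, and in how many rounds. This paper answers these questions. Its contributions are as follows:

- A policy for any Gaussian prior whose utility variance is $O(1/r)$, and which in the limit loses at most one eigendirection of information (Theorem 1).
- The exact leading term of the mean–variance gap when the number of rounds is small relative to the dimension (Theorem 2).
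- The exact limiting price $\Delta(s)$ of removing the risk, and a necessary and sufficient number of rounds for attaining it (Theorem 3). The same result holds for the CVaR criterion of [6].

Our policies use a known device: a martingale that moves orthogonally to its position has a deterministic radius. This *tangential motion* appears in portfolio theory [8, 9] and in martingale control [10]. Eldan, Koehler, and Zeitouni [11] similarly steer stochastic localization so that the mean of a test function stays nearly fixed. The new difficulty is that our payoff also depends on the accumulated covariance, which the steering distorts. We identify the part of this distortion that no policy can avoid.

Section 2 formulates the problem. Section 3 constructs the policies and describes the obstruction they face. Section 4 gives the asymptotic results, and Section 5 concludes. Appendix A contains the derivations.

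## 2 Problem formulation

### 2.1 Background of sequential linear-Gaussian OED

Let $\Theta\in\mathbb R^p$, $p\ge2$, have prior $\mathcal N(0,\Sigma_0)$. In round $k=1,\dots,r$, a policy $\pi$ selects $\xi_k\in\mathbb R^{p\times p}$ and observes

$$Y_k=\xi_k\Theta+\mathcal E_k,$$

where the $\mathcal E_k\sim\mathcal N(0,I)$ are independent. Zero rows are allowed. The matrix $\xi_k$ is measurable with respect to $\mathcal F_{k-1}$, which is generated by the earlier observations and an independent random seed. Every policy must satisfy the energy budget

$$\sum_{k=1}^r\|\xi_k\|_F^2\le T\quad\text{almost surely}.\tag{1}$$

The posterior after round $k$ is $\mathcal N(m_k,\Sigma_k)$, where $m_0=0$ and

$$\Sigma_k^{-1}=\Sigma_{k-1}^{-1}+\xi_k^\top\xi_k,\qquad m_k-m_{k-1}\mid\mathcal F_{k-1}\sim\mathcal N(0,Q_k),\qquad Q_k=\Sigma_{k-1}-\Sigma_k.\tag{2}$$

Any predictable choice of $Q_k\succeq0$ with $\Sigma_k\succ0$ is realized by $\xi_k=(\Sigma_k^{-1}-\Sigma_{k-1}^{-1})^{1/2}$. We therefore often specify a policy through its matrices $Q_k$.

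Except in Theorem 1, we take $\Sigma_0=I$ and $T=sp$ with $s>0$, and we write

$$\gamma=\frac1{1+s},\qquad \rho=1-\gamma,\qquad U^*=\frac p2\log(1+s).$$

The budget then reads $\operatorname{tr}\Sigma_r^{-1}\le p/\gamma$.

### 2.2 Utility variance

The utility is the KL divergence from the prior to the final posterior,

$$u=\tfrac12\log\det\Sigma_r^{-1}+N_r,\qquad N_k=\tfrac12\left(|m_k|^2+\operatorname{tr}\Sigma_k-p\right).\tag{3}$$

Its mean is $U$ and its variance is $V$. Since $N_k=\mathbb E[\frac12(|\Theta|^2-p)\mid\mathcal F_k]$, the sequence $N_k$ is a centered martingale. Jensen's inequality gives $\mathbb EN_r^2\le p/2$ and $\mathbb EN_r^4=O(p^2)$ for every policy. By (2),

$$\operatorname{Var}(N_k\mid\mathcal F_{k-1})=m_{k-1}^\top Q_km_{k-1}+\tfrac12\|Q_k\|_F^2.\tag{4}$$

### 2.3 Mean–variance gap

Define the information loss $L=\frac12\log\det(\Sigma_r/\gamma)$, and let

$$\mathcal B(\Sigma)=\tfrac12\left[\log\det(\Sigma/\gamma)+\gamma\operatorname{tr}\Sigma^{-1}-p\right].$$

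For $0<x\le1$ we have $\log(x/\gamma)+\gamma/x-1=\int_\gamma^x(t-\gamma)t^{-2}\,dt\ge\frac12(x-\gamma)^2$. Together with the budget, this gives

$$L\ge\mathcal B(\Sigma_r)\ge\tfrac14\|\Sigma_r-\gamma I\|_F^2.\tag{5}$$

Moreover,

$$u=U^*-L+N_r,\qquad U=U^*-\mathbb EL.\tag{6}$$

Thus $U^*$ is the largest EIG, and the one-round design $\xi_1=\sqrt s\,I$ attains it.

The criterion of [4] is $J_\lambda=U-\lambda V$, where we take $\lambda>0$. We study the gaps

$$\Gamma(\pi)=U^*-J_\lambda(\pi)=\mathbb EL+\lambda V,\qquad \Gamma_{p,r}=\inf_{\pi\text{ with }r\text{ rounds}}\Gamma(\pi).$$

## 3 Design method

We call round $k$ *hedged* if $Q_km_{k-1}=0$. This removes the first term of (4). The second term is quadratic in the step size, so its total is small when the experiment is divided into many small rounds.

### 3.1 Scalar measurements under a general prior

Let $\Sigma_0$ have eigenvalues $c_1\ge\dots\ge c_p>0$. The largest EIG is the water-filling value

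$$\max\Big\{\tfrac12\sum_{i=1}^p\log(1+c_it_i):\ t_i\ge0,\ \sum_it_i\le T\Big\}.$$

Let $U_-$ be the same maximum with the term $i=1$ deleted. The two values differ by at most the first term of the optimal sum.

Put $\eta=2U_-/r$. In round $k$, take a single measurement $z_k^\top\Theta$ with unit noise. Choose $z_k$ in the span of the two leading eigenvectors of $\Sigma_{k-1}$, subject to

$$z_k^\top\Sigma_{k-1}\Sigma_0^{-1}m_{k-1}=0,\qquad z_k^\top\Sigma_{k-1}z_k=\eta.$$

**Theorem 1.** *For every $p\ge2$, $\Sigma_0\succ0$, $T>0$, and $r\ge1$, this policy satisfies the budget (1), and*

$$U\ge U_--\frac{U_-^2}{r},\qquad V\le\frac{2U_-^2}{r}.$$

The proof is in A.2. For every $\lambda$, enough rounds therefore bring $J_\lambda$ arbitrarily close to $U_-$. Under the isotropic prior, the limiting gap is at most $\frac12\log(1+s)$ in every dimension.

### 3.2 Tangential rounds

We return to $\Sigma_0=I$. Let $\hat m_k=m_k/|m_k|$, or a fixed unit vector if $m_k=0$, and let $P_k=I-\hat m_k\hat m_k^\top$. A *tangential round* of size $\delta$ uses $Q_k=\delta P_{k-1}$, and so is hedged. After $n$ such rounds with $n\delta<1$,

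$$\Sigma_n=(1-n\delta)I+D,\qquad D\succeq0,\qquad\operatorname{tr}D=n\delta,\qquad N_n\overset{d}{=}\tfrac\delta2(\chi^2_d-d),\tag{7}$$

where $d=n(p-1)$. The matrix $D=\delta\sum_{k<n}\hat m_k\hat m_k^\top$ is the variance left in the directions that were skipped.

### 3.3 The unavoidable covariance distortion

Later rounds can remove part of $D$. The next result identifies what every low-variance policy must leave behind. Write $\mu_j=\hat m_r^\top\Sigma_r^j\hat m_r$.

**Proposition 1.** *Fix $s$ and let $p\to\infty$. Suppose that $\mathbb EN_r^2=o(p)$ and that $\|\Sigma_r-\gamma I\|_F^2/p\to0$ in probability. Then, in probability,*

$$\frac{|m_r|^2}p\to\rho,\qquad\mu_1\to\frac{1+\gamma}2,\qquad\mu_2\to\frac{1+\gamma+\gamma^2}3.\tag{8}$$

The last two limits are the first two moments of the uniform distribution on $[\gamma,1]$. The proof is in A.3. These moments force a loss of information through the inequality

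$$\mathcal B(\Sigma_r)\ge\frac12\left[\log\frac{\mu_2}{\gamma\mu_1}+\frac\gamma{\mu_1}-1\right],\tag{9}$$

derived in A.4. Substituting the limits (8) into the right side gives

$$\Delta(s)=\frac12\left[\log\frac{2(s^2+3s+3)}{3(s+2)}-\frac s{s+2}\right].\tag{10}$$

## 4 Asymptotic results

Throughout this section $s$ and $\lambda$ are fixed, and $r$ may depend on $p$.

### 4.1 Case 1: One round

Here $V\ge\frac12\mathbb E\|I-\Sigma_1\|_F^2$ by (4). Combining this with (5) and minimizing over each eigenvalue gives the lower bound in

$$\frac{\lambda\rho^2}{2+4\lambda}\,p\le\Gamma_{p,1}\le\frac{\lambda\rho^2}2\,p.$$

The design $\xi_1=\sqrt s\,I$ gives the upper bound.

For $\lambda\le3/2$ the upper bound is an equality. Indeed, the objective of a fixed design is the sum of $\frac12\log(1+t)-\frac\lambda2t^2/(1+t)^2$ over the eigenvalues $t$ of $\xi_1^\top\xi_1$. This function is increasing and concave for such $\lambda$, and randomizing the design cannot help.

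### 4.2 Case 2: Few rounds

**Theorem 2.** *Let $p\to\infty$ with $2\le r=o(p)$, and put $v=\rho^2p/(2(r-1))$. Then*

$$\Gamma_{p,r}=(1+o(1))\sqrt{v\log v}.$$

A second round thus lowers the gap from order $p$ to order $\sqrt{p\log p}$. An asymptotically optimal policy runs $r-1$ tangential rounds while holding some energy in reserve. It then spends just enough of the reserve to offset the fluctuation observed so far. The proof is in A.5.

### 4.3 Case 3: Many rounds

**Theorem 3.** *Let $p\to\infty$.*

1. *Any policies with $\mathbb E|u-U|=o(\sqrt p)$, in particular any with $V=o(p)$, satisfy $\liminf(U^*-U)\ge\Delta(s)$.*
2. *If $r/p\to\infty$, there are $r$-round policies with $U^*-U\to\Delta(s)$ and $V\to0$.*
3. *If $r$-round policies satisfy $U^*-U\to\Delta(s)$ and $\mathbb E|u-U|\to0$, then $r/p\to\infty$.*

*Consequently, $\liminf\Gamma_{p,r}\ge\Delta(s)$ for every sequence $r$, and $\Gamma_{p,r}\to\Delta(s)$ if and only if $r/p\to\infty$.*

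The proof is in A.6. Lowering the variance from order $p$ to $o(p)$ costs $\Delta(s)$ nats, and the same price suffices to make it tend to zero. This is why the limit does not depend on $\lambda$.

The price behaves like $5s^2/48$ as $s\to0$, and like $\frac12\log(2s/3)-\frac12$ as $s\to\infty$. For example, the largest design in the benchmark of [4] has $s=81$. With $\lambda=1$, the one-round gap is about $0.488\,p$, whereas the limiting gap with feedback is about $1.513$ nats in total.

The result also applies to the CVaR information gain of [6],

$$U_\alpha=\inf\{\mathbb E[\omega u]:\ 0\le\omega\le1/(1-\alpha),\ \mathbb E\omega=1\},\qquad0<\alpha<1.$$

**Corollary 1.** *The last assertion of Theorem 3 holds with $U_\alpha$ in place of $J_\lambda$.*

*Proof.* Let $c=\min\{1,\alpha/(1-\alpha)\}$. The weight $\omega=1+c(\mathbf 1_{\{u<U\}}-\mathbb P(u<U))$ is admissible, and gives the first inequality in

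$$\tfrac c2\,\mathbb E|u-U|\le U-U_\alpha\le\sqrt V/(1-\alpha).$$

The second follows from $0\le\omega\le1/(1-\alpha)$. Parts 1–3 now apply as in Step 7 of A.6. ∎

## 5 Conclusions

Feedback has no value for the EIG in linear-Gaussian models, but it changes the mean–variance problem substantially. A gap proportional to the dimension becomes a constant, which we computed exactly. A gap of order $\sqrt{p\log p}$ is already available in two rounds, and the optimal constant requires a number of rounds that is superlinear in the dimension.

Our sharp results assume an isotropic prior and arbitrary linear measurements under an energy budget. We have not determined the optimal constant for anisotropic priors, or the limit of $\Gamma_{p,r}$ when $r/p$ tends to a positive constant. Nonlinear forward models and finite sets of candidate sensors also remain open. In the latter setting, exact orthogonality may not be available.

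## Appendix A: Derivations

### A.1 Continuous-time embedding and a quadratic variation lemma

The standardized innovations of the $Y_k$ are independent standard Gaussian vectors. Realize them as the unit increments of a Brownian motion $W$ in $\mathbb R^p$. Then $m_k-m_{k-1}=F_k(W_k-W_{k-1})$, where $F_k$ is predictable and $F_kF_k^\top=Q_k$. For $t\in(k-1,k]$, define

$$Q_t=Q_k,\qquad m_t=m_{k-1}+F_k(W_t-W_{k-1}),\qquad\Sigma_t=\Sigma_{k-1}-(t-k+1)Q_k.$$

This preserves the law of the process at integer times. Extending (3) to real $t$ and applying Itô's formula,

$$d\langle m\rangle_t=-d\Sigma_t=Q_t\,dt,\qquad N_t=\int_0^tm^\top dm,\qquad\langle N\rangle_t=\int_0^tm^\top Qm\,dt'.$$

All integrands below have moments of every order, so the stochastic integrals are martingales.

**Lemma 1.** *Let $H=\frac12\sum_k\|Q_k\|_F^2$. For every policy and $0<\beta<1$,*

$$\mathbb E\exp\Big\{\tfrac{\beta^2}2\big((1-\beta^2)H-\langle N\rangle_r\big)\Big\}\le1.$$

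*Proof.* For a scalar Brownian motion $B$ and $b\ge0$, the Cameron–Martin formula [12, Ch. XI, §1] states that

$$\mathbb E\exp\Big\{-\tfrac{b^2}2\int_0^1(x+B_t)^2dt\Big\}=(\cosh b)^{-1/2}\exp\{-\tfrac12x^2b\tanh b\}.$$

Condition on time $k-1$ and diagonalize $Q_k$, whose eigenvalues $q_i$ lie in $[0,1]$. The increment $\langle N\rangle_k-\langle N\rangle_{k-1}$ is a sum of independent terms of the form $q_i^2\int_0^1(x_i+B^i_t)^2dt$. Its conditional Laplace transform at $\beta^2/2$ is therefore at most

$$\prod_i(\cosh\beta q_i)^{-1/2}\le\exp\{-\tfrac{\beta^2}4(1-\beta^2)\|Q_k\|_F^2\},$$

where we used $\log\cosh b\ge b^2/2-b^4/12$. Iterating over $k$ proves the lemma. ∎

### A.2 Proof of Theorem 1

**Step 1: Check the budget.** Let $h(t)$ be the largest $h$ with $\sum_{i\ge2}(h-1/c_i)_+\le t$. This water level is increasing in $t$. The value $U_-(t)$ at budget $t$ satisfies $U_-(0)=0$ and $U_-'(t)=1/(2h(t))$.

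Let $T_k$ be the energy spent in the first $k$ rounds, and let $\ell_1\le\dots\le\ell_p$ be the eigenvalues of $\Sigma_{k-1}^{-1}$. Weyl's inequality gives $\ell_i\ge1/c_i$, and hence

$$T_{k-1}=\sum_i(\ell_i-1/c_i)\ge\sum_{i\ge2}(\ell_2-1/c_i)_+.$$

Thus $\ell_2\le h(T_{k-1})$. By the choice of $z_k$, we have $|z_k|^2\le\eta\ell_2\le\eta\,h(T_{k-1})$. It follows that $U_-(T_k)-U_-(T_{k-1})\le\eta/2$. Summing gives $U_-(T_r)\le r\eta/2=U_-(T)$, so $T_r\le T$.

**Step 2: Compute the moments.** The utility is unchanged by passing to the coordinates $\Sigma_0^{-1/2}\Theta$, in which (3) and (4) apply. In these coordinates,

$$Q_k=\frac{y_ky_k^\top}{1+\eta},\qquad y_k=\Sigma_0^{-1/2}\Sigma_{k-1}z_k.$$

The orthogonality condition makes each round hedged. Since $\Sigma_0^{-1}\preceq\Sigma_{k-1}^{-1}$, we have $|y_k|^2\le\eta$. Each round also multiplies the determinant of the precision by exactly $1+\eta$. Therefore $u=\frac r2\log(1+\eta)+N_r$, and

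$$U\ge\tfrac r2(\eta-\eta^2/2)=U_--U_-^2/r,\qquad V\le r\eta^2/2=2U_-^2/r.\qquad∎$$

### A.3 Proof of Proposition 1

For $\kappa\in\{0,1\}$, define

$$Z_t=\int_0^t(\Sigma+\kappa I)\,dm,\qquad A_t=\langle Z\rangle_t=\int_0^t(\Sigma+\kappa I)Q(\Sigma+\kappa I)\,dt'.$$

Differentiating $\operatorname{tr}(\Sigma_t+\kappa I)^3$ shows that

$$\operatorname{tr}A_r=\tfrac13\operatorname{tr}\big[(1+\kappa)^3I-(\Sigma_r+\kappa I)^3\big]\le4p.\tag{A.1}$$

**Step 1: Compare $Z_r$ with the posterior mean.** Integration by parts gives $(\Sigma_r+\kappa I)m_r=Z_r-R$, where $R=\int_0^rQm\,dt$. For a unit vector $y$, the Cauchy–Schwarz inequality gives

$$(y^\top R)^2\le y^\top(I-\Sigma_r)y\,\langle N\rangle_r\le\langle N\rangle_r.$$

Hence $\mathbb E|R|^2\le\mathbb EN_r^2=o(p)$. Since $\mathbb E|Z_r|^2\le4p$,

$$\mathbb E\big|\,|(\Sigma_r+\kappa I)m_r|^2-|Z_r|^2\big|=o(p).\tag{A.2}$$

**Step 2: Bound the operator norm of $A_r$.** Fix a sample path and a unit vector $y$. For a matrix-valued path $M$, define the seminorm

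$$\|M\|_y^2=\int_0^r|Q_t^{1/2}M_ty|^2dt.$$

For any $a>0$, we have

$$\|I\|_y\le1,\qquad\|(\Sigma+aI)^{-1}\|_y\le\frac1a,\qquad\|M\|_y\le\sqrt p\,\sup_t\|M_t\|_{\rm op}.$$

The first and third bounds follow from $\int_0^rQ\,dt\preceq I$. For the second, $(\Sigma+aI)^{-1}Q(\Sigma+aI)^{-1}$ is the time derivative of $(\Sigma+aI)^{-1}$. The squared seminorm is therefore at most $1/a-1/(1+a)\le a^{-2}$.

Now use the identity

$$\Sigma+\kappa I=(a+\kappa)I-a^2(\Sigma+aI)^{-1}+\Sigma^2(\Sigma+aI)^{-1}.$$

It gives $\|\Sigma+\kappa I\|_y\le2a+1+\sqrt p/a$. Taking $a=p^{1/4}$ yields $A_r\preceq bI$ with $b=16\sqrt p$.

**Step 3: Show that $|Z_r|^2$ concentrates.** The process $Z_t^\top(bI-A_t)Z_t$ is nonnegative and starts at zero. Its drift is $\operatorname{tr}((bI-A)\,dA)-Z^\top dA\,Z$. Taking expectations,

$$\mathbb E\int_0^rZ^\top dA\,Z\le b\,\mathbb E\operatorname{tr}A_r\le64p^{3/2}.$$

Since $|Z_r|^2-\operatorname{tr}A_r=2\int_0^rZ^\top dZ$, we obtain

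$$\mathbb E\big(|Z_r|^2-\operatorname{tr}A_r\big)^2\le256p^{3/2}=o(p^2).\tag{A.3}$$

**Step 4: Pass to the limit.** The spectrum of $\Sigma_r$ lies in $(0,1]$, so the hypothesis gives $p^{-1}\operatorname{tr}f(\Sigma_r)\to f(\gamma)$ in probability for every polynomial $f$. By (3), $|m_r|^2/p\to\rho$. By (A.1)–(A.3),

$$\frac1p\,m_r^\top(\Sigma_r+\kappa I)^2m_r\to\int_\gamma^1(x+\kappa)^2dx,\qquad\kappa=0,1.$$

Expanding the square and dividing by $|m_r|^2/p$ gives (8). ∎

### A.4 A block decomposition and inequality (9)

Let $\Sigma\succ0$, let $\hat m$ be a unit vector, and put $\mu_j=\hat m^\top\Sigma^j\hat m$. Relative to $\mathbb R\hat m\oplus\hat m^\perp$, write

$$\Sigma=\begin{pmatrix}\mu_1&\mu_1w^\top\\ \mu_1w&S+\mu_1ww^\top\end{pmatrix},\tag{A.4}$$

where $S\succ0$ is the Schur complement. Block inversion gives

$$\det\Sigma=\mu_1\det S,\qquad\operatorname{tr}\Sigma^{-1}=\frac1{\mu_1}+\operatorname{tr}\big(S^{-1}(I+ww^\top)\big),\qquad1+|w|^2=\frac{\mu_2}{\mu_1^2}.\tag{A.5}$$

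Put $S_0=\gamma(I+ww^\top)$. Applying $x-\log x\ge1$ to the eigenvalues of $S^{-1}S_0$ gives

$$\log\det S+\operatorname{tr}(S^{-1}S_0)\ge\log\det S_0+p-1.$$

Substituting this and (A.5) into the definition of $\mathcal B$ proves (9). ∎

### A.5 Proof of Theorem 2

Note that $v\to\infty$ and $v\le p$. Put $a=\sqrt{v\log v}$, so that $a=o(p)$.

**Step 1: Construct the policy.** Let $\gamma'=\gamma\exp((s+4a)/p)$, which is less than $1$ for large $p$. Run $r-1$ tangential rounds of size $\delta=(1-\gamma')/(r-1)$. Then run one tangential round of size $\delta_r\in[0,\gamma'-\gamma]$. By (7), $\Sigma_r\succeq\gamma I$, so the budget holds.

The loss $L$ is continuous and decreasing in $\delta_r$. At $\delta_r=0$ it is at least $\frac p2\log(\gamma'/\gamma)=s/2+2a$. At $\delta_r=\gamma'-\gamma$, the matrix $\Sigma_r-\gamma I\succeq0$ has trace $\rho$, so $L\le\rho/(2\gamma)=s/2$.

Choose $\delta_r$ to make $L$ as close as possible to $s/2+a+N_{r-1}$. By (6),

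$$|u-(U^*-s/2-a)|\le|N_r-N_{r-1}|+(|N_{r-1}|-a)_+.\tag{A.6}$$

**Step 2: Bound its gap.** By (4),

$$\mathbb E(N_r-N_{r-1})^2\le\tfrac p2(\gamma'-\gamma)^2=O(a^2/p)=O(\log v).$$

The chi-squared law in (7) has $d\delta^2/2\le v$. Hence, for $0<\theta<1$,

$$\mathbb Ee^{\pm\theta N_{r-1}}\le\exp\Big\{\frac{\theta^2v}{2(1-\theta)}\Big\}.$$

Using $x_+^2\le\theta^{-2}e^{\theta x}$ with $\theta=a/v$ gives

$$\mathbb E(|N_{r-1}|-a)_+^2=O(\sqrt v/\log v).$$

The left side of (A.6) therefore has second moment $o(a)$. Thus $V=o(a)$ and $U^*-U=(1+o(1))a$, which proves the upper bound.

**Step 3: Bound the quadratic variation of any competitor.** Consider any policy with $\Gamma=\Gamma(\pi)\le a$, and fix $0<\epsilon<1/3$. Constants may depend on $s$, $\lambda$, and $\epsilon$.

By (5), $\mathbb E\|\Sigma_r-\gamma I\|_F^2\le4\Gamma$. Since $L$ is $\mathcal F_{r-1}$-measurable, (4) and (6) give $\mathbb E\|Q_r\|_F^2\le2V\le2\Gamma/\lambda$. Also,

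$$H\ge\frac{\|I-\Sigma_{r-1}\|_F^2}{2(r-1)},\qquad\|I-\Sigma_{r-1}\|_F\ge\rho\sqrt p-\|\Sigma_r-\gamma I\|_F-\|Q_r\|_F,$$

where the first inequality is Cauchy–Schwarz applied to $Q_1+\dots+Q_{r-1}$. Markov's inequality now gives $\mathbb P(H<(1-\epsilon)v)=O(\Gamma/p)$.

Lemma 1 with $\beta^2=\epsilon$ gives

$$\mathbb P\big(\langle N\rangle_r<(1-\epsilon)H-\epsilon v\big)\le e^{-\epsilon^2v/2}.$$

With $v'=(1-3\epsilon)v$, these two bounds imply

$$\mathbb P(\langle N\rangle_r<v')\le O(\Gamma/p)+e^{-\epsilon^2v/2}\le v^{-1/2+o(1)}.\tag{A.7}$$

**Step 4: Compare with a Gaussian tail.** Let $\tau$ be the first time that $\langle N\rangle$ reaches $v'$, capped at $r$. By the Dambis–Dubins–Schwarz theorem [12, Ch. V, §1], $N_t=B_{\langle N\rangle_t}$ for a Brownian motion $B$ on a possibly enlarged space. Thus $N_\tau=B_{v'}$ outside the event in (A.7).

Since $L\ge0$, we have $u-U\le N_r+\Gamma$. Write $x_-=\max(-x,0)$. Optional stopping and Jensen's inequality give

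$$\frac\Gamma\lambda\ge V\ge\mathbb E(N_r+\Gamma)_-^2\ge\mathbb E(N_\tau+\Gamma)_-^2\ge v\,\mathbb P(N_\tau\le-\Gamma-\sqrt v).$$

Together with (A.7) and $\Gamma\le a$, this yields

$$\mathbb P(B_{v'}\le-\Gamma-\sqrt v)\le v^{-1/2+o(1)}.$$

The Gaussian tail asymptotic then forces $(\Gamma+\sqrt v)^2\ge(1-o(1))\,v'\log v$. Letting $\epsilon\downarrow0$ proves the lower bound. ∎

### A.6 Proof of Theorem 3

**Step 1: Prove part 1.** It suffices to consider a subsequence on which $\mathbb EL$ is bounded. By (6),

$$N_r=(u-U)+(L-\mathbb EL),\tag{A.8}$$

so $\mathbb E|N_r|=o(\sqrt p)$. Hölder's inequality gives

$$\mathbb EN_r^2\le(\mathbb E|N_r|)^{2/3}(\mathbb EN_r^4)^{1/3}=o(p).$$

The other hypothesis of Proposition 1 follows from (5). By (5), (8), and (9), $L$ is bounded below by a variable that converges in probability to $\Delta=\Delta(s)$. Since $L\ge0$, bounded convergence gives

$$\mathbb E(\Delta-L)_+\to0.\tag{A.9}$$

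Hence $\liminf\mathbb EL\ge\Delta$.

**Step 2: Prove part 3.** If $\mathbb EL\to\Delta$, then (A.9) gives $\mathbb E|L-\Delta|\to0$. By (A.8), $\mathbb E|N_r|\to0$. Stop $N$ when $|N|$ first reaches $\epsilon$. Markov's and Doob's inequalities give, for every $x>0$,

$$\mathbb P(\langle N\rangle_r>x)\le\epsilon^2/x+\mathbb E|N_r|/\epsilon.$$

Thus $\langle N\rangle_r\to0$ in probability.

Suppose that $r\le Kp$ along a subsequence. By (5),

$$H\ge\frac{\|I-\Sigma_r\|_F^2}{2r}\ge\frac{(\rho\sqrt p-2\sqrt L)_+^2}{2Kp}.$$

Hence $H\ge\rho^2/(4K)$ with probability tending to one. For $\beta=1/2$, the expectation in Lemma 1 then has limit inferior greater than $1$, a contradiction.

**Step 3: Run the first phase of the policy for part 2.** Fix $\epsilon>0$, let $n=\lfloor r/2\rfloor$, and define $\gamma_p$ for large $p$ by

$$\frac{p-1}{\gamma_p}+\frac2{1+\gamma}+\epsilon=\frac p\gamma.$$

Then

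$$(p-1)\log\frac{\gamma_p}\gamma\to\frac{2\gamma}{1+\gamma}-1+\gamma\epsilon.\tag{A.10}$$

Run $n$ tangential rounds of size $(1-\gamma_p)/n$. Write $m$, $\Sigma$, $P$, and $\mu_j$ for the resulting quantities. By (7),

$$\Sigma=\gamma_pI+D,\qquad\operatorname{tr}D=1-\gamma_p,\qquad\mathbb EN_n^2\le\frac p{2n}\to0.$$

Convexity of $x\mapsto1/x$ gives $\operatorname{tr}\Sigma^{-1}\le(p-1)/\gamma_p+1\le p/\gamma$, so the budget holds at this point. Proposition 1 applies to these $n$ rounds and gives (8). In particular, the event

$$\mathcal A=\Big\{|m|^2\ge\frac{\rho p}2,\quad\frac1{\mu_1}\le\frac2{1+\gamma}+\frac\epsilon2\Big\}$$

has probability tending to one.

**Step 4: Define the target covariance.** Decompose $\Sigma$ as in (A.4). Let $\Sigma^\star$ be obtained by replacing $S$ with $\gamma_p(I+ww^\top)$, and put $C=\Sigma-\Sigma^\star$. Then $C=PCP$.

For $y\perp\hat m$, the inequality $\Sigma\succeq\gamma_pI$ gives

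$$y^\top Sy=\big(y-(w^\top y)\hat m\big)^\top\Sigma\,\big(y-(w^\top y)\hat m\big)\ge\gamma_p\big(|y|^2+(w^\top y)^2\big).$$

Thus $C\succeq0$. Also $C\preceq PDP$, so $\operatorname{tr}C\le1$. By (A.5),

$$\operatorname{tr}(\Sigma^\star)^{-1}=\frac1{\mu_1}+\frac{p-1}{\gamma_p},\qquad\det\Sigma^\star=\gamma_p^{\,p-1}\frac{\mu_2}{\mu_1}.\tag{A.11}$$

The matrix $\Sigma^\star$ equals $\gamma_pI$ on the orthogonal complement of a plane containing $\hat m$ and $w$. The other two eigenvalues of its inverse sum to $1/\mu_1+1/\gamma_p\le2/\gamma_p$. Hence $\Sigma^\star\succeq\frac12\gamma_pI$.

**Step 5: Run the second phase.** If $\mathcal A$ fails, take no further measurements. Otherwise use the hedged rounds

$$Q_k=\frac1nP_{k-1}CP_{k-1},\qquad k=n+1,\dots,2n,$$

and stop measuring as soon as $|m_k-m|>p^{1/4}$. Doob's inequality and $\operatorname{tr}C\le1$ bound the probability of stopping early by $p^{-1/2}$.

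In every executed round,

$$\|P_{k-1}-P\|_{\rm op}\le\frac{|m_{k-1}-m|}{|m|}=O(p^{-1/4}).$$

Consequently, $P_{k-1}CP_{k-1}-C$ has trace norm $O(p^{-1/4})$. After $j$ executed rounds,

$$\Sigma_{n+j}=\Sigma^\star+(1-j/n)C+E_j,$$

where $E_j$ has trace norm $O(p^{-1/4})$, uniformly in $j$ and in the sample path.

Since $\Sigma^\star\succeq\frac12\gamma_pI$, the matrix $\Sigma_{n+j}$ is positive definite for large $p$. The term $E_j$ changes its log-determinant and the trace of its inverse by $O(p^{-1/4})$. On $\mathcal A$, (A.11) gives $\operatorname{tr}(\Sigma^\star)^{-1}\le p/\gamma-\epsilon/2$. The budget therefore holds on every path for large $p$.

**Step 6: Complete part 2.** With probability tending to one, all rounds are executed. In that case (A.11) gives

$$2L=(p-1)\log\frac{\gamma_p}\gamma+\log\frac{\mu_2}{\gamma\mu_1}+O(p^{-1/4}).$$

By (8) and (A.10), $L\to\Delta+\gamma\epsilon/2$ in probability. On every path,

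$$0\le L\le\frac p2\log\frac{\gamma_p}\gamma+\frac{\operatorname{tr}D}{2\gamma_p}=O(1),$$

so the convergence also holds in mean square.

Every round is hedged, and each round of the second phase has $\|Q_k\|_F\le1/n$. By (4), $\mathbb EN_r^2\le(p+1)/(2n)\to0$. Hence $V\to0$ and $U^*-U\to\Delta+\gamma\epsilon/2$. Letting $\epsilon$ tend to zero sufficiently slowly with $p$ proves part 2.

**Step 7: Deduce the statements about the gap.** Policies with bounded gap have bounded $V$, so part 1 gives $\liminf\Gamma_{p,r}\ge\Delta$. If $r/p\to\infty$, part 2 gives $\Gamma_{p,r}\to\Delta$.

Conversely, suppose that $\Gamma_{p,r}\to\Delta$, and choose policies with $\mathbb EL+\lambda V\to\Delta$. Part 1 forces $\mathbb EL\to\Delta$ and $V\to0$. Part 3 then gives $r/p\to\infty$. ∎

## References

[1] D. V. Lindley. On a measure of the information provided by an experiment. *Ann. Math. Statist.*, 27:986–1005, 1956.

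[2] K. Chaloner and I. Verdinelli. Bayesian experimental design: A review. *Statist. Sci.*, 10:273–304, 1995.

[3] X. Huan and Y. M. Marzouk. Sequential Bayesian optimal experimental design via approximate dynamic programming. arXiv:1604.08320.

[4] W. Shen and X. Huan. Mean–variance risk-aware Bayesian optimal experimental design for nonlinear models. arXiv:2604.04315.

[5] J. D. Jakeman, R. White, B. van Bloemen Waanders, D. P. Kouri, and A. Alexanderian. Risk-aware goal-oriented Bayesian optimal experimental design. arXiv:2609.08023.

[6] E. Meyer, C. Dahlke, and X. Huan. Conditional value-at-risk information gain for risk-aware Bayesian optimal experimental design. arXiv:2612.51162.

[7] S. Iqbal, A. Corenflos, S. Särkkä, and H. Abdulsamad. Nesting particle filters for experimental design in dynamical systems. arXiv:2402.07868.

[8] E. R. Fernholz, I. Karatzas, and J. Ruf. Volatility and arbitrage. *Ann. Appl. Probab.*, 28, 2018.

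[9] M. Larsson and J. Ruf. Relative arbitrage: Sharp time horizons and motion by curvature. *Math. Finance*, 31, 2021.

[10] A. M. G. Cox and B. A. Robinson. Optimal control of martingales in a radially symmetric environment. arXiv:2108.04583.

[11] R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 182, 2022.

[12] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.
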